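# A Multistage Moment Robust Optimization Model and its Solution in Time Nearly Linear in the Size of the Scenario Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Zhang proved that a two-stage convex program with moment ambiguity in the objective of both stages is solvable in polynomial time. We give a much sharper bound, which also holds for any number of stages. Suppose that the scenario tree is listed explicitly and has $N$ nodes, and that the decision and the uncertain parameter at a node have total dimension at most $d$. The losses are convex in the decision and concave in the parameter. Sets and losses are given by oracles with known conditioning bounds. A deterministic decomposition algorithm then returns decisions that are optimal and feasible to within $\epsilon$, using $O(Nd\Lambda)$ oracle calls and $O(Nd^3\Lambda\log^3N)$ exact arithmetic operations. Here $\Lambda$ is logarithmic in $N$, $d$, $1/\epsilon$ and the conditioning bounds. Up to logarithmic factors, this is the cost of $N$ separate cutting plane computations in dimension $d$. If the recourse multipliers have a known bound, the first stage decision is exactly feasible and $\epsilon$-optimal. The method extends to losses that are maxima of finitely many convex-concave pieces.

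## 1 Introduction

In a moment robust model the decision maker guards against every distribution whose first two moments agree with the available estimates. The idea goes back to the inventory model of Scarf [17]. Delage and Ye [5] placed the mean in an ellipsoid, bounded the second moment matrix from above, and solved the resulting single stage problem by the ellipsoid method. Bertsimas et al. [2] showed that, for linear recourse, ambiguity in the objective is tractable while ambiguity in the right-hand side is NP-hard. Mehrotra and Zhang [14] allowed objective ambiguity in both stages of a problem with finitely many scenarios. Their main result [14, Theorem 6] is that nested ellipsoid computations solve this problem to any precision in polynomial time.

We study the same model on an arbitrary rooted scenario tree with $N\ge2$ nodes. The root is $o$, the parent of $v$ is $v^-$, and $\pi_v\in(0,1]$ is the probability of reaching $v$. The problem is

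$$\min\ F(x):=\sum_v\pi_vg_v(x_v)\quad\text{s.t.}\quad x_v\in\mathcal X_v,\qquad W_vx_v=h_v-T_vx_{v^-}\ \ (v\ne o), \tag{1.1}$$

$$g_v(x):=\max_{\mathbb P\in\mathscr P_v}\mathbb E_{\mathbb P}\Big[\max_{1\le j\le J}\rho_{vj}(x,\tilde p)\Big]. \tag{1.2}$$

The set $\mathscr P_v$ consists of the Borel probability measures on $\mathscr S_v$ that satisfy

$$(\mathbb E\tilde p-\mu_v)^T\boldsymbol\Sigma_v^{-1}(\mathbb E\tilde p-\mu_v)\le\alpha_v,\qquad \mathbb E[(\tilde p-\mu_v)(\tilde p-\mu_v)^T]\preceq\beta_v\boldsymbol\Sigma_v. \tag{1.3}$$

Each $\rho_{vj}$ is convex in $x$ and concave in $p$. The model of [14] has $J=1$ and a tree of depth one. Let $n$ bound the dimension of $x_v$ and the number of rows of $W_v$, let $m$ bound the dimension of $p$, and put $d:=n+Jm$.

We show that (1.1)-(1.3) can be solved deterministically with
$$O(JNd\Lambda)\ \text{oracle calls}\quad\text{and}\quad O(Nd^3\Lambda\log^3N)\ \text{arithmetic operations},$$
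where $\Lambda$ is logarithmic in $N$, $d$, $1/\epsilon$ and known conditioning bounds (Theorem 2 and Corollary 1). The number of stages does not appear. With bounded recourse multipliers, as assumed in [14], we obtain a feasible $\epsilon$-optimal first stage decision. Without that assumption, and without relatively complete recourse, we obtain for any feasible problem decisions whose excess cost and expected constraint violation are at most $\epsilon$.

Methods developed after [14] already improve on the ellipsoid method, so we compare with them. The table takes $J=1$ and all dimensions of order $d$, and it omits logarithmic factors. The first two rows are the counts obtained by inserting the cutting plane method of Jiang et al. [12] into the two standard schemes.

| Approach | Oracle calls | Other arithmetic |
|---|---|---|
| Cutting planes on the deterministic equivalent | $N^2d$ | $N^3d^3$ |
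| Nested cutting planes, two stages | $Nd^2$ | $Nd^4$ |
| Robust interior point method [7] | $Nd^{3.5}$, as estimated in [6] | $N$ in expectation, for $d=O(1)$ |
| Decomposable minimization [6] | $Nd$ | polynomial, with sampling |
| Theorem 2, any number of stages | $Nd$ | $Nd^3$ |

Nesting loses another factor of $d\log(1/\epsilon)$ with each added stage. The closest earlier results are the two that avoid this loss. Dong, Lee and Ye [7, Theorem 1.3] obtain nearly linear expected time for convex programs of small treewidth whose blocks have bounded dimension. Dong et al. [6] obtain a nearly optimal number of subgradient calls for a sum of convex functions, but no nearly linear running time. Both papers concern minimization, so in our setting each of their calls would also require solving the inner problem (1.2). Barrier decomposition [3] and the treewidth method of Gu and Song [10] need explicit barriers. To our knowledge, even for ordinary convex minimization on a tree, no earlier method combines nearly $Nd$ oracle calls with a running time nearly linear in $N$.

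The algorithm raises a dual potential that is a sum over the nodes. Each cluster of a balanced hierarchy of nodes keeps a deliberately pessimistic quadratic model of its share of the potential. Correcting a stale model therefore raises the potential, and this gain pays for the correction.

Several ingredients have precedents. Our cuts are the affine minorants that define the Fitzpatrick function [9], and cutting in a primal-dual space is familiar from projective splitting [8]. We recover decisions from an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [15]. The local potential is related to Vaidya's volumetric barrier [19] and to regularized Lewis weights [4, 13]. The idea of changing a reference matrix by one rank at a time under the control of a potential is taken from the single-block method of [20]. Quadratic models on a balanced contraction of a scenario tree are used for linear-quadratic problems in [18].

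Section 2 lists the assumptions. Section 3 reduces (1.1)-(1.3) to finding a certificate. Section 4 analyzes the operations at one node. Section 5 gives the algorithm and the main theorem, and Section 6 treats piecewise linear utilities.

## 2 Definitions and Assumptions

As in [14], arithmetic is exact. A comparison or a scalar square root counts as one operation. Vector norms are Euclidean, matrix norms are spectral, $\|s\|_H^2:=s^THs$, and $B(c,r)$ is the closed ball with center $c$ and radius $r$. A number $R\ge2$ is known such that the following hold at every node.

**Assumption 1** *The sets $\mathcal X_v$ and $\mathscr S_v$ are convex and compact and have separation oracles. For a known point $x_v^0$,*
$$B(x_v^0,1/R)\subseteq\mathcal X_v\subseteq B(0,R),\qquad B(\mu_v,1/R)\subseteq\mathscr S_v\subseteq B(0,R).$$

**Assumption 2** *We have $\boldsymbol\Sigma_v\succeq I/R$, $\beta_v\ge1$, $\|W_v\|\le R$ and $\|T_v\|\le R$. Either $\alpha_v=0$ or $\alpha_v\ge1/R$.*

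**Assumption 3** *On $\mathcal X_v\times\mathscr S_v$ each $\rho_{vj}$ is convex in $x$ and concave in $p$. At any point of this set an oracle returns the value, a subgradient in $x$ and a supergradient in $p$, each of norm at most $R$.*

These are quantitative versions of the oracle assumptions of [14]. The ball around $\mu_v$ and the known bound on the oracle answers are not stated there. Only $\log R$ enters our estimates.

Define the recourse functions from the leaves upwards by
$$V_v(x):=\pi_vg_v(x)+\sum_{c:\,c^-=v}Q_c(x),\qquad Q_v(x'):=\min\{V_v(x):x\in\mathcal X_v,\ W_vx=h_v-T_vx'\}.$$
The optimal value of (1.1) is $F^*=\min_{\mathcal X_o}V_o$. The next assumption is used only in Corollary 1(ii).

**Assumption 4** *A number $\Gamma$ is known with the following property. For every $v\ne o$ and $x'\in\mathcal X_{v^-}$, the value $Q_v(x')$ is finite, and some $\lambda$ with $\|\lambda\|\le\Gamma$ satisfies*
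$$Q_v(x')\le V_v(x)+\pi_v\lambda^T(W_vx+T_vx'-h_v)\quad\text{for all }x\in\mathcal X_v.$$

For two stages this follows from Assumptions 9 and 12 of [14]. For any $\Gamma\ge0$ define, on $\prod_v\mathcal X_v$, the penalized objective
$$F_\Gamma(x):=F(x)+\Gamma\sum_{v\ne o}\pi_v\|W_vx_v+T_vx_{v^-}-h_v\|. \tag{2.1}$$

## 3 Equivalent Formulation and Accuracy Certificates

We first replace each ambiguity set by a convex set of dimension $O(d)$. Omit the node index. Let $\mathcal A$ be the affine space of vectors $\zeta=(\theta_j,\xi_j)_{j=1}^J$ with $\sum_j\theta_j=1$ and, when $\alpha=0$, also $\sum_j\xi_j=0$. Let $\mathcal Z\subseteq\mathcal A$ be defined by
$$\theta_j\ge0,\quad\xi_j\in\theta_j(\mathscr S-\mu),\quad\Big\|\sum_j\xi_j\Big\|^2_{\boldsymbol\Sigma^{-1}}\le\alpha,\quad\sum_j\frac{\xi_j\xi_j^T}{\theta_j}\preceq\beta\boldsymbol\Sigma, \tag{3.1}$$
and put $\Phi(x,\zeta):=\sum_j\theta_j\rho_j(x,\mu+\xi_j/\theta_j)$. Terms with $\theta_j=0$ are read as zero. By the properties of perspective functions, $\mathcal Z$ is convex and compact and $\Phi$ is convex-concave. The following reduction is known; see [2, 11].

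**Theorem 1** *Under Assumptions 1-3, $g(x)=\max_{\zeta\in\mathcal Z}\Phi(x,\zeta)$ for all $x\in\mathcal X$.*

**Proof** For $\zeta\in\mathcal Z$, the measure with mass $\theta_j$ at $\mu+\xi_j/\theta_j$ belongs to $\mathscr P$ and has expected loss at least $\Phi(x,\zeta)$. Conversely, let $\mathbb P\in\mathscr P$, and let $A_j$ be the event that $j$ is the first index attaining the inner maximum in (1.2). Set $\theta_j=\mathbb P(A_j)$ and $\xi_j=\mathbb E[(\tilde p-\mu)1_{A_j}]$. Conditional means lie in $\mathscr S$, and the Cauchy-Schwarz inequality gives $\xi_j\xi_j^T/\theta_j\preceq\mathbb E[(\tilde p-\mu)(\tilde p-\mu)^T1_{A_j}]$. Hence $\zeta\in\mathcal Z$. Jensen's inequality on each $A_j$ bounds the expected loss by $\Phi(x,\zeta)$. ∎

Give node $v$ a private copy $x_v'$ of its parent's decision. Its *block* is $u_v=(w_v,\zeta_v)$, where $w_v=(x_v',x_v)$. Define
$$\mathcal U_v:=B(x^0_{v^-},2R)\times\mathcal X_v\times\mathcal Z_v,\qquad\phi_v(w_v,\zeta_v):=\pi_v\big[\Phi_v(x_v,\zeta_v)+\Gamma\|W_vx_v+T_vx_v'-h_v\|\big].$$
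At the root the copy and the penalty are omitted. Let $L$ be the subspace on which $x_v'=x_{v^-}$ for all $v\ne o$. When the copies agree, $\sum_v\max_{\zeta_v}\phi_v=F_\Gamma$.

We normalize as follows. Move the origin of block $v$ to $(x^0_{v^-},x_v^0,\zeta^0)$, where $\zeta^0$ has $\theta_j=1/J$ and $\xi_j=0$. Use orthonormal coordinates on $\mathcal A$, divide all coordinates by $5R$, and divide $\phi_v$ by $R_1:=20R^3(J+\Gamma)$. The equations of $L$ are unchanged, and each block has dimension at most $2d$. Put $r_0:=1/(10JR^2)$.

**Proposition 1** *After normalization, $B(0,r_0)\subseteq\mathcal U_v\subseteq B(0,1)$, and $\phi_v$ is 1-Lipschitz in $x_v'$. After $O(d^3)$ operations of preprocessing, $O(J)$ oracle calls and $O(d^2)$ operations produce one of the following for any given $\hat u=(\hat w,\hat\zeta)$:*

1. *a separating answer, which is a unit vector $G$ with $G^T(\hat u-u)\ge0$ for all $u\in\mathcal U_v$;*
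2. *a regular answer, which confirms $\hat u\in\mathcal U_v$ and gives $g$ with $\|g\|\le1$ and*
$$\phi_v(\hat w,\zeta)-\phi_v(w,\hat\zeta)\le g^T(\hat u-u)\quad\text{for all }u=(w,\zeta)\in\mathcal U_v. \tag{3.2}$$

**Proof** We argue in the original coordinates. If $\zeta\in\mathcal A$ is within $1/(2JR)$ of $\zeta^0$, then $\theta_j\ge1/(2J)$ and $\|\xi_j\|/\theta_j\le1/R$. Assumptions 1 and 2 then give (3.1). The three factors of $\mathcal U_v$ lie within $2R$, $2R$ and $3R$ of their centers. This proves the inclusions. The Lipschitz bound follows from $\|T_v\|\le R$.

Test $\hat x'$ and $\hat x$ first. If some $\hat\theta_j\le0$, separate with $\theta_j\ge0$. Otherwise test each $\hat p_j:=\mu+\hat\xi_j/\hat\theta_j$. If the oracle returns $e\ne0$ with $e^T(\hat p_j-p)\ge0$ on $\mathscr S$, separate with $e^T(\theta_j(\hat p_j-\mu)-\xi_j)\ge0$. Both inequalities are strict at $\zeta^0$, so their left sides are not constant on $\mathcal A$. A violated mean constraint is separated by its linearization.

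For the last constraint in (3.1), precompute a factorization $\boldsymbol\Sigma=CC^T$, and let $Y$ have columns $C^{-1}\hat\xi_j/\hat\theta_j^{1/2}$. The constraint says $\|Y\|^2\le\beta$. Symmetric elimination on the smaller of $\beta I-YY^T$ and $\beta I-Y^TY$ decides this in $O(d^2)$ operations. On failure it yields $c$ with $\|Y^Tc\|^2>\beta\|c\|^2$; a negative direction $c'$ of the second matrix gives $c=Yc'$. With $e=C^{-T}c$, linearize the violated convex inequality $\sum_j(e^T\xi_j)^2/\theta_j\le\beta e^T\boldsymbol\Sigma e$.

If all tests pass, call the loss oracles at $(\hat x,\hat p_j)$. A supergradient $e_j$ in $p$ gives the supergradient $\big(\rho_j(\hat x,\hat p_j)-e_j^T(\hat p_j-\mu),\ e_j\big)$ of the $j$th term of $\Phi$. Let $g$ consist of a subgradient of $\phi_v$ in $w$ and the negative of this supergradient of $\phi_v$ in $\zeta$. Adding the two gradient inequalities gives (3.2). The norm of $g$ is at most $R+2\Gamma R+3R^2\sqrt J$, which becomes at most one after normalization. ∎

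Fix $\epsilon\in(0,1)$ and set
$$\hat\epsilon:=\frac{\epsilon r_0}{28N^2R_1},\qquad\delta:=\frac{\hat\epsilon^2}{4N}.$$
Lift block $v$ to $z_v=(u_v,y_v,t_v)\in\mathbb R^{k_v}$, where $\dim y_v=\dim u_v$ and $t_v\in\mathbb R$. Thus $k_v\le4d+1$. Define
$$\mathcal L:=\Big\{z:\ u\in L,\ y\in L^\perp,\ \sum_vt_v=0\Big\}.$$
Every $z\in\mathcal L$ satisfies
$$\sum_v(t_v-u_v^Ty_v)=0. \tag{3.3}$$

**Definition 1** *A ball cut is a function $1-e^Tz_v$ with $\|e\|=1$. An oracle cut at a point $\hat u$ with $\|\hat u\|\le1$ is a function*
$$t_v-\hat u^Ty_v+G^T(\hat u-u_v).$$
*Here $G$ is the separating answer at $\hat u$, or $G=\hat\epsilon g$ if the answer is regular.*

Suppose that $\hat z_v=(\hat u,\hat y,\hat t)$ satisfies $\hat t\le\hat u^T\hat y$. Then some cut is nonpositive at $\hat z_v$. If $\|\hat z_v\|>1$, a ball cut will do. Otherwise the oracle cut at $\hat u$ has the value $\hat t-\hat u^T\hat y$ there. By (3.3), every point of $\mathcal L$ can therefore be cut in a single block.

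**Definition 2** *A certificate assigns to each node $O(d)$ positive multiples $\ell_{vj}(z_v)=a_{vj}^Tz_v+b_{vj}$ of cuts, such that*
$$\Big(\sum_ja_{vj}\Big)_v\in\mathcal L^\perp,\qquad\sum_{v,j}b_{vj}<\delta\sum_{v,j}\|a_{vj}\|.$$

Each entry is stored with its multiplier, its type and its query point.

**Proposition 2** *From a certificate, $O(Nd^2)$ operations produce $\tilde x\in\prod_v\mathcal X_v$ with $F_\Gamma(\tilde x)\le\min F_\Gamma+\epsilon$.*

**Proof** On $\mathcal L$ the sum of all $\ell_{vj}$ is the constant $\sum b_{vj}$. Let $\lambda^{\rm b}$ be the total multiplier of the ball cuts. Let $\lambda_{vj}$ be the multipliers of the oracle cuts, with $\lambda_v:=\sum_j\lambda_{vj}$ and $\lambda^*:=\max_v\lambda_v$. Oracle cuts have gradients of norm at most 2. Evaluating at $z=0$ gives
$$\lambda^{\rm b}-N\lambda^*<\delta(\lambda^{\rm b}+2N\lambda^*).$$
Since $\delta\le1/4$, we get $\lambda^*>0$ and $\lambda^{\rm b}<2N\lambda^*$. Scale so that $\lambda^*=1$. For $z\in\mathcal L$ with all $\|z_v\|\le1$ the ball cuts are nonnegative, and so
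$$\sum_{v,j}\lambda_{vj}\big[t_v-\hat u_{vj}^Ty_v+G_{vj}^T(\hat u_{vj}-u_v)\big]\le4N\delta=\hat\epsilon^2. \tag{3.4}$$

A separating answer has $G^T\hat u\ge r_0$, and a regular answer has $G^T\hat u\ge-\hat\epsilon$. Put $\chi:=4N\hat\epsilon/r_0<1$. We use (3.4) three times with $u=0$.

(i) Take $y=0$ and $t=0$. The separating answers have total weight at most $2N\hat\epsilon/r_0=\chi/2$.

(ii) For $v$ with $\lambda_v<1$, take $y=0$, $t_v=-1$, $t=1$ at a node of weight one, and $t=0$ elsewhere. This gives $\lambda_v\ge1-2N\hat\epsilon\ge1-\chi/2$.

(iii) Take $t=0$ and let $y$ range over the unit ball of $L^\perp$. The vector $(\sum_j\lambda_{vj}\hat u_{vj})_v$ is within $2N\hat\epsilon\le\chi/2$ of $L$.

By (i) and (ii), the regular answers at $v$ have total weight $\lambda_v^+\in[1-\chi,1]$. Let $(\tilde w_v,\tilde\zeta_v)\in\mathcal U_v$ be the weighted average of their query points. It is within $3\chi/2$ of $\sum_j\lambda_{vj}\hat u_{vj}$. Hence (iii) gives $\|\tilde x_v'-\tilde x_{v^-}\|\le4\chi$.

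Now take $y=0$, $t=0$ and $u\in L\cap\prod_v\mathcal U_v$ in (3.4). The separating terms are nonnegative, so the regular ones satisfy $\sum\lambda_{vj}g_{vj}^T(\hat u_{vj}-u_v)\le\hat\epsilon$. Each inner product is at most 2, so dividing the weights at $v$ by $\lambda_v^+$ adds at most $2\chi$ per node. By (3.2) and Jensen's inequality,
$$\sum_v\phi_v(\tilde w_v,\zeta_v)-\sum_v\phi_v(w_v,\tilde\zeta_v)\le\hat\epsilon+2N\chi.$$
Let $w$ come from a minimizer of $F_\Gamma$, and maximize over $\zeta$. Then replace each $\tilde x_v'$ by $\tilde x_{v^-}$, at a total cost of at most $4N\chi$. In the original units, $F_\Gamma(\tilde x)-\min F_\Gamma\le7N\chi R_1=\epsilon$. ∎

## 4 Cut Weights and the Local Potential

In this section we fix one node and write $k=k_v$. Set $\gamma=10^{-6}$, $\tau=10^{-2}$, $r=10^{-3}$ and $M=k/\gamma$.

A *state* consists of $M$ positive multiples $\ell_j(z)=a_j^Tz+b_j$ of cuts, whose gradients span $\mathbb R^k$, and weights $\omega_j\in[\gamma/2,2]$. Its *price* is $\bar s:=\sum_ja_j$. Define
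$$A:=\sum_j\frac{a_ja_j^T}{\omega_j},\qquad\sigma_j:=\frac{a_j^TA^{-1}a_j}{\omega_j},\qquad\bar\sigma_j:=\sigma_j+\gamma,\qquad\kappa_j:=\frac{\bar\sigma_j}{\omega_j}.$$
The *potential* of the state is
$$\psi:=\frac12\log\det A-\frac12\sum_j\Big(\frac{\bar\sigma_j^2}{\omega_j}+\gamma\log\omega_j\Big)-\sum_jb_j. \tag{4.1}$$
The state is *balanced* if $|\kappa_j-1|\le0.1$ for all $j$.

The matrix $P_{jl}:=a_j^TA^{-1}a_l/\sqrt{\omega_j\omega_l}$ is an orthogonal projection of rank $k$, and its diagonal entries are the leverages $\sigma_j$. Therefore
$$\sum_j\sigma_j=k,\qquad P_{jl}^2\le\sigma_j\sigma_l,\qquad\sum_{l\ne j}P_{jl}^2=\sigma_j(1-\sigma_j). \tag{4.2}$$

The *initial state* contains $M/(2k)$ copies of each of the $2k$ functions $2\gamma(1\pm z^{(l)})$, where $z^{(l)}$ is the $l$th coordinate. All weights equal $2\gamma$. This state has $A=2I$, $\kappa_j=1$, $\bar s=0$ and $\psi=\frac k2\log(1/\gamma)-3k\ge0$.

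The first lemma explains why a large potential gives a certificate.

**Lemma 1** *Every state satisfies $\psi\le\delta\sum_j\|a_j\|-\sum_jb_j+k\log\frac{2k}{\gamma\delta}$.*

**Proof** Let $a=\sum_j\|a_j\|$. Since $\omega_j\ge\gamma/2$, we have $A\preceq(2a^2/\gamma)I$ and $-\frac\gamma2\sum_j\log\omega_j\le\frac k2\log(2/\gamma)$. Thus $\psi\le k\log a+k\log(2/\gamma)-\sum_jb_j$. Finally, $k\log a\le\delta a+k\log(k/\delta)$. ∎

The next lemma shows that the work of restoring balance is paid for by the potential.

**Lemma 2** *In a state that is not balanced, one weight can be changed so that the result is a state and $\psi$ rises by at least $\gamma/5000$. After $O(k)$ such reweighting steps the state is balanced.*

**Proof** If $\max_l\kappa_l>1.1$, let $j$ attain this maximum and put $t=-1/110$. Otherwise let $j$ attain $\min_l\kappa_l<0.9$ and put $t=1/110$. Replace $\omega_j$ by $\omega_j/(1+t)$. In the first case $\omega_j<1$, and in the second $\omega_j>\gamma$, so the new weight is in $[\gamma/2,2]$. With $\kappa:=\max(\kappa_j,1.1)$, both cases satisfy $\kappa_l\le\kappa$ for all $l$ and $t(1-\kappa_j)\ge|t|\kappa/11$.

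Let $t'=t/(1+t\sigma_j)$, so that $|t'|\le1.01|t|$. By the Sherman-Morrison formula, the leverages change by $c_j=t'\sigma_j(1-\sigma_j)$ and by $c_l=-t'P_{jl}^2$ for $l\ne j$. Twice the change of $\psi$ equals
$$\log(1+t\sigma_j)+\gamma\log(1+t)-\frac{t(\bar\sigma_j+c_j)^2}{\omega_j}-2\sum_l\kappa_lc_l-\sum_l\frac{c_l^2}{\omega_l}.$$
The logarithms add up to at least $(t-t^2)\bar\sigma_j$. Since $|c_j|\le1.01|t|\bar\sigma_j$, the third term is at least $-(t+2.1t^2)\kappa_j\bar\sigma_j$. By (4.2) and the choice of $j$,
$$-2\sum_l\kappa_lc_l=2t'\sum_{l\ne j}P_{jl}^2(\kappa_l-\kappa_j)\ge0.$$
Again by (4.2),
$$\sum_l\frac{c_l^2}{\omega_l}\le\kappa\sum_l\frac{c_l^2}{\bar\sigma_l}\le\kappa t'^2\big[\sigma_j(1-\sigma_j)^2+\sigma_j^2(1-\sigma_j)\big]\le1.1\kappa t^2\bar\sigma_j.$$
The total is at least $\bar\sigma_j|t|\kappa(1/11-5|t|)\ge\gamma/2200$.

With the functions $\ell_j$ fixed, (4.1) varies by only $O(k)$ as the weights range over $[\gamma/2,2]^M$. This bounds the number of steps. ∎

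For a balanced state, write $\|f\|_*:=\|f\|_{A^{-1}}$ and define
$$\eta_j(f):=\frac{a_j^TA^{-1}f}{\omega_j},\qquad\bar z:=A^{-1}\sum_j\frac{\kappa_j\bar\sigma_j-\gamma-b_j}{\omega_j}\,a_j.$$

**Lemma 3** *Let the state be balanced and let $\|f\|_*\le0.011$. Multiply each $\ell_j$ by $1+\eta_j(f)$ and each $\omega_j$ by $(1+\eta_j(f))^2$. The result is a state with price $\bar s+f$, with the same $A$ and $\sigma_j$, and with all $\kappa_j\le4/3$. Its potential is at least $\psi+\bar z^Tf-3\|f\|_*^2$.*

**Proof** Write $\eta_j=\eta_j(f)$. We have
$$\sum_j\eta_ja_j=f,\qquad\sum_j\omega_j\eta_j^2=\|f\|_*^2,\qquad|\eta_j|\le\sqrt{\sigma_j/\omega_j}\,\|f\|_*\le1.05\|f\|_*. \tag{4.3}$$
Balanced weights lie in $[\gamma/1.1,(1+\gamma)/0.9]$, so all claims except the last follow. The potential changes by
$$\sum_j\Big[\tfrac12\kappa_j\bar\sigma_j\big(1-(1+\eta_j)^{-2}\big)-\gamma\log(1+\eta_j)-\eta_jb_j\Big].$$
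For $|\eta|\le0.1$ we have $\frac12(1-(1+\eta)^{-2})\ge\eta-2\eta^2$ and $\log(1+\eta)\le\eta$. Also $\kappa_j\bar\sigma_j=\kappa_j^2\omega_j\le1.21\omega_j$. The bound now follows from (4.3). ∎

The *model* of a balanced state is the concave quadratic
$$q(s):=\psi+\bar z^T(s-\bar s)-\tfrac12\|s-\bar s\|_H^2,\qquad H:=8A^{-1}. \tag{4.4}$$
The *displacement* of $s$ is $\Delta(s):=\|s-\bar s\|_H$. The next proposition gives the two operations that the algorithm performs at a node.

**Proposition 3** *Let the state be balanced and let $\Delta(s)\le r$. Each operation below produces a balanced state with price $s$ and potential $\psi'$. It uses some number $I=O(k)$ of reweighting steps.*

1. *Refresh. One obtains $\psi'\ge q(s)+\Delta(s)^2/8+I\gamma/5000$.*
2. *Exchange. Suppose that $\hat z=\nabla q(s^\sharp)$ with $\Delta(s^\sharp)\le2r$, and that a cut $\ell_0$ with $\ell_0(\hat z)\le0$ is given. One obtains $\psi'\ge q(s)+10^{-3}+I\gamma/5000$.*

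*Each operation costs $O((I+1)k^2)$. It changes $H$ by at most $I+2$ rank-one updates, each of which preserves positive definiteness.*

**Proof** For a refresh, apply Lemma 3 with $f=s-\bar s$ and then Lemma 2.

For an exchange, number the functions so that $\sigma_1\le k/M=\gamma$. Then $\|a_1\|_*^2=\sigma_1\omega_1\le4\gamma^2$. Let $\ell_*=a_*^Tz+b_*$ be a positive multiple of $\ell_0$ if $\ell_1(\hat z)\ge0$, and of $\ell_1$ otherwise, scaled so that $\|a_*\|_*=\tau$. In the second case the scaling factor exceeds one. In both cases,
$$(\ell_*-\ell_1)(\hat z)\le0. \tag{4.5}$$
Put
$$e:=a_*-a_1,\qquad\nu:=\frac{1+\eta_1(s-\bar s)}{1+\eta_1(e)},\qquad f:=s-\bar s-\nu e.$$
Then $\|e\|_*\le0.0101$. By (4.3), $\nu\in[0.98,1.02]$ and $\|f\|_*\le0.011$. Moreover $1+\eta_1(f)=\nu$. Apply Lemma 3 with this $f$, so that the first function becomes $\nu\ell_1$. Replace that function by $\nu\ell_*$, with weight $2\tau\nu^2$. The price is now $\bar s+f+\nu e=s$.

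To estimate the effect of the replacement, insert the new function before deleting the old one. Insertion multiplies $\det A$ by $1+\tau/2$ and raises no old leverage. The new function has leverage at most $\tau/2$. Deletion multiplies the determinant by at least $1-\gamma$. It raises the remaining leverages by amounts $c_l\ge0$ with $\sum_lc_l\le\gamma$, because leverages always sum to $k$. Consequently:

- the retained terms $\bar\sigma_l^2/\omega_l$ rise in total by at most $\sum_l3\kappa_lc_l\le4\gamma$;
- the new term is at most $(\tau/2+2\gamma)^2/(2\tau\nu^2)\le0.00131$;
- the sum $\gamma\sum_l\log\omega_l$ rises by at most $\gamma\log(2/\gamma)\le15\gamma$.

Apart from the term $-\sum_jb_j$, the replacement therefore raises (4.1) by at least
$$\tfrac12\big[\log(1.005)+\log(1-\gamma)-19\gamma-0.00131\big]\ge0.0018.$$
Since $\bar z^Tf-\nu(b_*-b_1)=\bar z^T(s-\bar s)-\nu(\ell_*-\ell_1)(\bar z)$, the potential is now at least
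$$\psi+\bar z^T(s-\bar s)-\nu(\ell_*-\ell_1)(\bar z)-3\|f\|_*^2+0.0018.$$
By (4.5),
$$(\ell_*-\ell_1)(\bar z)\le e^T(\bar z-\hat z)=e^TH(s^\sharp-\bar s)\le2r\sqrt8\,\|e\|_*\le6\cdot10^{-5}.$$
As $3\|f\|_*^2\le3.7\cdot10^{-4}$, the potential is at least $q(s)+10^{-3}$. Finish with Lemma 2.

We store $A^{-1}$ and the leverages. Under a rank-one change of $A$, the Sherman-Morrison formula updates both in $O(Mk)=O(k^2)$ operations. Computing $\bar z$ and the $\eta_j$ has the same cost. The value of $\psi$ is needed only in the analysis. ∎

## 5 A Decomposition Algorithm for the Multistage Moment Robust Model

By Lemma 1, it suffices to raise $\sum_v\psi_v$ above
$$\Lambda_0:=\sum_vk_v\log\frac{2k_v}{\gamma\delta}$$
with prices in $\mathcal L^\perp$. Each exchange gains a constant, so few exchanges are needed. The difficulty is that one exchange can move the prices at all $N$ nodes, and we cannot afford to visit them. Lemma 4 represents the prices through a hierarchy. Lemma 5 finds a block to cut by following one path in it. Theorem 2 bounds the work of keeping the hierarchy current.

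### 5.1 Clusters and Prices

Give the root a dummy parent, and identify block $v$ with the edge $\{v^-,v\}$. We use the following fact on top trees [1]. For any tree with $N$ edges, $O(N\log N)$ operations build a binary hierarchy of edge sets, called *clusters*, of height $D=O(\log N)$. Its leaves are the single edges, its top is the set of all edges, and each non-leaf cluster is the disjoint union of its two children. At most two vertices of a cluster meet edges outside it.

A *variable* is one of the vectors $x_v$ or $\zeta_v$. Counting copies, $x_v$ is used by the blocks whose edges meet $v$, while $\zeta_v$ is used only by block $v$. For a single block $C$, let $\partial C$ be the set of its variables. For a larger cluster, let $\partial C$ be the set of variables used both inside and outside $C$.

A *price* of $C$ is a vector
$$s_C=\big(s^t,\ (s^u_{e,C},s^y_e)_{e\in\partial C}\big),$$
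where $s^t$ is a scalar and $s^u_{e,C}$ and $s^y_e$ have the dimension of $e$. The top cluster is an exception, and its price is the empty vector. All prices have dimension $O(d)$. For a single block, the components are paired with $t_v$, $u_v$ and $y_v$.

Prices of $C$ and its children $C_1,C_2$ are *compatible* if $s^t$ and each $s^y_e$ agree wherever they occur in the three vectors, and
$$s^u_{e,C_1}+s^u_{e,C_2}=s^u_{e,C}\quad\text{for every }e,$$
with absent entries read as zero. Since $\partial C\subseteq\partial C_1\cup\partial C_2$, every $s_C$ has a compatible pair, and the pair determines $s_C$. The compatible pairs can thus be written as $E_C(s_C,w)$, with $w$ free and $E_C$ linear and injective.

**Lemma 4** *Block prices lie in $\mathcal L^\perp$ if and only if they extend to prices of all clusters that are compatible throughout. In that case $s^u_{e,C}$ is the sum of $s^u_{e,v}$ over the users $v\in C$ of $e$.*

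**Proof** Membership in $\mathcal L^\perp$ means that $s^t$ is common to all blocks, that $s^y_e$ is common to the users of $e$, and that their $s^u_{e,v}$ sum to zero. Given such prices, define $s^u_{e,C}$ by the stated sum. It vanishes for $e\notin\partial C$, because $C$ then contains all users of $e$ or none. This gives a compatible extension.

Conversely, compatibility yields the sum formula by induction, and at the top the sum is zero. Two users of $e$ are joined through their least common cluster by clusters whose sets $\partial C$ contain $e$. They therefore share $s^y_e$. The same argument applies to $s^t$. ∎

### 5.2 Quadratic Models and the Algorithm

Each cluster has a reference price $\bar s_C$ and a concave quadratic model $q_C$ with Hessian $-H_C\prec0$. Put $\Delta_C(s):=\|s-\bar s_C\|_{H_C}$. A block uses (4.4). For a larger cluster, index the children by $i=1,2$ and define
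$$\tilde q_C(s):=\max\{q_1(s_1)+q_2(s_2):(s_1,s_2)\text{ compatible with }s\}.$$
The maximizer $e_C(s)=(e_1(s),e_2(s))$ is affine in $s$. The Hessian $-\tilde H_C$ of $\tilde q_C$ satisfies
$$\sum_{i=1}^2\|e_i(s)-e_i(s')\|_{H_i}^2=\|s-s'\|_{\tilde H_C}^2. \tag{5.1}$$
The model of $C$ is made slightly pessimistic:
$$q_C(s):=\tilde q_C(s)-\frac1{2D}\|s-\bar s_C\|^2_{\tilde H_C},\qquad H_C=\Big(1+\frac1D\Big)\tilde H_C. \tag{5.2}$$

We call $C$ *settled* if (5.2) holds for the present models of its children and $\Delta_i(e_i(\bar s_C))\le r/D$ for $i=1,2$. By (5.1), a settled cluster satisfies
$$\Delta_i(e_i(s))\le r/D+\|s-\bar s_C\|_{\tilde H_C}\le r/D+\Delta_C(s). \tag{5.3}$$
We start from the initial states, with all reference prices zero. By symmetry $\bar z=0$ in each block. Every model is thus maximized at zero, and every non-leaf cluster is settled.

**Lemma 5** *If all non-leaf clusters are settled, then $O(Dd^2)$ operations find a block $v$ and a point $\hat z_v=\nabla q_v(s_v^\sharp)$ with $\Delta_v(s_v^\sharp)\le2r$ and $\hat t_v\le\hat u_v^T\hat y_v$.*

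**Proof** Define $s_C^\sharp$ from the top downwards, beginning with the empty vector, by
$$s':=\bar s_C+(1+1/D)(s^\sharp_C-\bar s_C),\qquad(s_1^\sharp,s_2^\sharp):=e_C(s').$$
By (5.3), $\Delta_i(s_i^\sharp)\le r/D+(1+1/D)^{1/2}\Delta_C(s_C^\sharp)$. Every displacement is therefore at most $(1+1/D)^{D/2}r\le2r$.

Put $\hat z_C:=\nabla q_C(s^\sharp_C)$. By (5.2) this equals $\nabla\tilde q_C(s')$. The optimality conditions for $e_C(s')$ give $E_C^T(\hat z_1,\hat z_2)=(\hat z_C,0)$. Hence every compatible family of prices satisfies
$$\hat z_C^Ts_C=\sum_{v\in C}\hat z_v^Ts_v. \tag{5.4}$$
At the top the left side is zero, so $(\hat z_v)_v\in\mathcal L$ by Lemma 4.

Let $\hat u_e$ be the common value of variable $e$ in this point. Let $\hat t_C$ and $\hat y_{e,C}$ be the sums of the corresponding entries over $v\in C$. Then $\hat y_{e,C}=0$ for $e\notin\partial C$, and the right side of (5.4) equals
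$$s^t\hat t_C+\sum_{e\in\partial C}\big(\hat u_e^Ts^u_{e,C}+\hat y_{e,C}^Ts^y_e\big).$$
If $C$ is neither a block nor the top, every value of $s_C$ occurs in a compatible family, because each $e\in\partial C$ has a user outside $C$. So the entries of $\hat z_C$ are $\hat t_C$, $\hat u_e$ and $\hat y_{e,C}$. For a block this holds by definition. Thus $\hat z_C$ alone determines
$$\sum_{v\in C}(\hat t_v-\hat u_v^T\hat y_v)=\hat t_C-\sum_{e\in\partial C}\hat u_e^T\hat y_{e,C}.$$
This sum is additive over the children, and it is zero at the top by (3.3). Descend repeatedly to a child where it is nonpositive. With the stored matrices described in Step 4 below, each level takes $O(1)$ matrix-vector products. ∎

A *round* of the algorithm selects a block by Lemma 5 and obtains a cut that is nonpositive at $\hat z_v$, as explained after Definition 1. It then makes a *marked* call of the following procedure at the top cluster.

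**Update$(C,s)$.** If $C$ is a block, apply Proposition 3: an exchange if the call is marked, and a refresh otherwise. If $C$ is not a block, proceed as follows.

- (a) Set $(s_1,s_2):=e_C(s)$.
- (b) If the call is marked, make a marked call Update$(C_i,s_i)$ at the child containing the selected block.
- (c) For each child with $\Delta_i(s_i)\ge r/D$, make an unmarked call Update$(C_i,s_i)$.
- (d) Move $(s_1,s_2)$ along the segment towards $e_C(s)$, computed from the present models. If some $\Delta_i(s_i)$ reaches $r/D$, stop at the first such point and return to (c). Otherwise go to the end of the segment.
- (e) Set $\bar s_C:=s$ and define $q_C$ by (5.2).

A completed call leaves $\Delta_C(s)=0$. Thus (d) always starts with both displacements below $r/D$, and (e) leaves $C$ settled.

The algorithm also keeps a *credit*, initially zero. It adds $10^{-3}$ for each exchange, $\gamma/5000$ for each reweighting step, and $r^2/(8D^3)$ for each unmarked call. Credit is posted after (a) or after a complete block operation. As soon as it exceeds $\Lambda_0$, the algorithm stops, even if calls are still in progress.

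### 5.3 Complexity

**Theorem 2** *Let Assumptions 1-3 hold. Let $\Gamma\ge0$, $\epsilon\in(0,1)$ and $\Lambda:=\log(NdR(1+\Gamma)/\epsilon)$. A deterministic algorithm computes $\tilde x\in\prod_v\mathcal X_v$ with $F_\Gamma(\tilde x)\le\min F_\Gamma+\epsilon$, using $O(JNd\Lambda)$ oracle calls and $O(Nd^3\Lambda\log^3N)$ arithmetic operations.*

**Proof** There are four steps. We check that the block operations are applicable, show that the credit is backed by potential, extract a certificate, and count the work.

**Step 1. Validity of the Block Operations**

Call a non-leaf cluster *active* from (a) until (e). The models of its children change only while it is active. Hence every inactive non-leaf cluster is settled.

The *frontier* consists of the children of active clusters that are not themselves active. If nothing is active, it consists of the top cluster. It always partitions the blocks, and each of its members has a current price $s_C$.

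A frontier cluster at depth $l$ has $\Delta_C(s_C)\le lr/D$. Indeed, (a) preserves this bound by (5.3), a completed call sets the displacement to zero, and (d) keeps it at most $r/D$. Every block operation therefore has $\Delta_v(s_v)\le r$. The exchange is the first block operation of its round, so the point from Lemma 5 still refers to the present model. Proposition 3 thus applies every time.

**Step 2. Growth of the Potential**

Let $\Psi$ be the sum of $q_C(s_C)$ over the frontier. Initially $\Psi=\sum_v\psi_v\ge0$.

In (a), the term $q_C(s)$ is replaced by $\tilde q_C(s)$. By (5.2) the gain is $\Delta_C(s)^2/(2(D+1))\ge0$. For an unmarked call $\Delta_C(s)\ge r/D$, so the gain is at least $r^2/(4D^3)$.

In (d), a concave function is followed towards its maximizer over the compatible pairs, so $\Psi$ does not fall. In (e), $\Psi$ is unchanged.

A block operation replaces $q_v(s_v)$ by $\psi'$. By Proposition 3 the gain covers the credit posted, since a refresh has $\Delta_v(s_v)\ge r/D$. Consequently $\Psi$ is always at least the credit.

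**Step 3. Construction of the Certificate**

Every round and every return to (c) leads to a fixed positive amount of credit, so the algorithm stops. At that moment $\Psi>\Lambda_0$.

The prices at each active cluster and its children are compatible. Extend them below the frontier by the maps $e_C$. By Lemma 4, the resulting block prices $(s_v)_v$ lie in $\mathcal L^\perp$. By (5.3) they satisfy $\Delta_v(s_v)\le r$. Since $\tilde q_C\ge q_C$, we also have $\sum_vq_v(s_v)\ge\Psi$.

Apply Lemma 3 in each block with $f=s_v-\bar s_v$. The new states have prices $s_v$ and total potential above $\Lambda_0$. Summing Lemma 1 over the nodes gives $\sum b_{vj}<\delta\sum\|a_{vj}\|$. This is a certificate, and Proposition 2 produces $\tilde x$.

**Step 4. Count of Oracle Calls and Operations**

We have $\Lambda_0=O(Nd\Lambda)$, and the last posting overshoots it by $O(d)$. There are therefore $O(\Lambda_0)$ rounds, $O(\Lambda_0)$ reweighting steps, $O(D\Lambda_0)$ marked calls and $O(D^3\Lambda_0)$ unmarked calls. Each round uses Proposition 1 at most once, which proves the oracle bound.

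A non-leaf cluster stores $K:=E_C^T\operatorname{diag}(H_1,H_2)E_C$, partitioned according to $(s,w)$. It also stores $K_{ww}^{-1}$ and $\tilde H_C=K_{ss}-K_{sw}K_{ww}^{-1}K_{ws}$. Initialization costs $O(Nd^3+N\log N)$.

A rank-one change of a child's Hessian changes $K$ by some $\beta cc^T$. The Sherman-Morrison formula updates $K_{ww}^{-1}$, and $\tilde H_C$ changes by
$$\frac{\beta\,\tilde c\tilde c^T}{1+\beta c_w^TK_{ww}^{-1}c_w},\qquad\tilde c:=c_s-K_{sw}K_{ww}^{-1}c_w.$$
This again has rank at most one. Each rank-one change in a block is thus passed to all its ancestors in $O(Dd^2)$ operations. We may do so at once, because the ancestors are active and their own models are not consulted before (e). There are $O(\Lambda_0)$ such changes.

Given these matrices, evaluating $e_C$, a displacement, or the linear part of $q_C$ costs $O(d^2)$. The stopping point in (d) is found from two scalar quadratic equations. Every execution of (d) in a call, except the last, is followed by a call at a child and can be charged to it. The total work is
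$$O\big(Nd^3+D\Lambda_0d^2+D^3\Lambda_0d^2\big)=O(Nd^3\Lambda\log^3N).$$
∎

**Corollary 1** *Let Assumptions 1-3 hold and let $\epsilon\in(0,1)$.*

(i) *Suppose that (1.1) is feasible. Within the bounds of Theorem 2, with $\Lambda=\log(NdR/\epsilon)$, one can compute $\tilde x_v\in\mathcal X_v$ such that*
$$F(\tilde x)\le F^*+\epsilon,\qquad\sum_{v\ne o}\pi_v\|W_v\tilde x_v+T_v\tilde x_{v^-}-h_v\|\le\epsilon.$$

(ii) *Suppose that Assumption 4 holds. Within the bounds of Theorem 2, one can compute $\tilde x_o\in\mathcal X_o$ with $V_o(\tilde x_o)\le F^*+\epsilon$.*

**Proof** In both cases $\min F_\Gamma\le F^*$, so Theorem 2 gives $F_\Gamma(\tilde x)\le F^*+\epsilon$. For (i), note that $|F|\le NR$ and take $\Gamma=(2NR+1)/\epsilon$. For (ii), Assumption 4 gives
$$Q_v(\tilde x_{v^-})\le\pi_vg_v(\tilde x_v)+\pi_v\Gamma\|W_v\tilde x_v+T_v\tilde x_{v^-}-h_v\|+\sum_{c:\,c^-=v}Q_c(\tilde x_v).$$
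Summing over $v\ne o$ yields $V_o(\tilde x_o)\le F_\Gamma(\tilde x)$. ∎

**Remark:** For two stages, $K$ scenarios and $J=1$, part (ii) solves the model of [14] with $O(K(n+m)\Lambda)$ oracle calls. The output is the decision itself; the matrix variables of the semi-infinite reformulation in [14] are never formed. When $J=1$ and $m=O(n)$, the oracle bound of Theorem 2 is optimal for deterministic methods up to a logarithmic factor. This follows from the classical lower bound [16], applied to uncoupled scenarios with unrelated losses; compare [6, Theorem 1.3].

## 6 A Moment Robust Model with Piecewise Linear Objectives

The portfolio model of [14] uses the loss $\max_{j\le J}(c_jp^Tx+d_j)$. In general this loss is not concave in $p$, so it does not satisfy Assumptions 4 and 10 of that paper. The semidefinite reformulations given there cover ellipsoidal and unrestricted supports. Each piece is bilinear up to a constant, however, so Theorem 2 covers general compact convex supports.

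**Corollary 2** *Let Assumptions 1 and 2 hold, and let $\rho_{vj}(x,p)=c_jp^Tx+d_j$ with $|c_j|,|d_j|\le R$. Under their respective hypotheses, both conclusions of Corollary 1 hold with $O(J^2Nn\Lambda)$ separation calls and $O(J^3Nn^3\Lambda\log^3N)$ arithmetic operations.*

**Proof** Assumptions 1-3 hold with $R^4$ in place of $R$. Each loss oracle is implemented in $O(n)$ operations, and we may take $m=n$, so that $d=O(Jn)$. ∎

## 7 Conclusion

Under Assumptions 1-3, the moment robust model on any explicitly listed scenario tree can be solved to precision $\epsilon$, in the sense of Corollary 1, in deterministic time nearly linear in the number of nodes. For concave losses the cost per node is, up to logarithmic factors, $d$ oracle calls and $d^3$ operations. One potential pays for the cuts, the rank-one matrix updates and all communication between nodes.

The analysis assumes exact arithmetic. Its constants are large, and we make no claim about practical performance. Ambiguity in the constraints is not covered. It remains open whether the factor $\log^3N$ can be removed.
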